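# How loose can the spectral lower bound for multidimensional scaling be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonthalia, Van Buskirk, Raichel and Gilbert showed that one eigendecomposition gives a lower bound on the SSTRESS error of every $r$-dimensional embedding of a dissimilarity matrix $D$. In their experiments the bound is almost exact. We determine what it certifies in the worst case.

Measure squared errors relative to $\|D\|_F^2$. If $D$ is nonnegative and the bound is at most $\varepsilon\le e^{-r}$, then the optimal error is $O(\varepsilon^{2/(r+4)}/r)$ for any number $n$ of points, and we construct examples that attain this order. The constants are absolute, and the formula has a sharp extension to all $r$ and $\varepsilon\le1$. An $O(nr)$ postprocessing step achieves the upper bound. In contrast, the relative error of the existing Lower + cMDS method can tend to infinity as $\varepsilon\to0$.

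For fixed $r$, the best exponent of $\varepsilon$ on Euclidean inputs is $1/2$. On metrics it is exactly $2/(4+\beta_r)$, where $\beta_r$ is the growth exponent of subsets of the $r$-dimensional ball with no nearly collinear triple. We prove $(r-1)/2\le\beta_r\le r-1$ and $\beta_2>0.52$, but we do not determine $\beta_r$ for $r\ge2$.

## 1 Introduction

Multidimensional scaling (MDS) places $n$ objects in $\mathbb R^r$ so that their distances resemble given dissimilarities. Let $D$ hold the squared dissimilarities. For $X\in\mathbb R^{r\times n}$ with columns $x_i$, put $\mathrm{EDM}(X)_{ij}=|x_i-x_j|^2$, and let $\mathcal E(r)$ be the set of these matrices. The SSTRESS objective [13] asks for a matrix $D_t\in\mathcal E(r)$ nearest to $D$ in Frobenius norm. This problem is nonconvex, and the usual substitute is classical MDS (cMDS) [14].

Sonthalia et al. [11] decomposed the SSTRESS error of cMDS and showed that it can grow with $r$. To repair this, they enlarged $\mathcal E(r)$ to a set $\kappa(r)$ by requiring zero trace in place of zero diagonal. Their algorithm Lower finds a nearest matrix $D_l\in\kappa(r)$ in $O(n^3)$ time. Thus

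$$
\mathrm{low}_r(D):=\frac{\|D-D_l\|_F^2}{\|D\|_F^2}\ \le\ \mathrm{opt}_r(D):=\frac{\|D-D_t\|_F^2}{\|D\|_F^2}\ \le\ 1 .
$$

They report that the two quantities are very close on their data, and they obtain an embedding by running cMDS on $D_l$. They support this method with a heuristic that treats the eigenvectors as random.

We ask for a converse: if $\mathrm{low}_r(D)$ is small, how large can $\mathrm{opt}_r(D)$ be? Identity (1) below gives $\mathrm{opt}_r\le\frac{n+2}{2}\,\mathrm{low}_r$, which says little about large data sets. A converse independent of $n$ tells us when a small value of the bound proves that a good embedding exists. It also tells us what any method of turning $D_l$ into an embedding can guarantee.

Apart from [11], the closest work is by Deng et al. [6]. They minimize the analogous lower bound for indefinite bilinear forms, and they observe that the omitted term is not always negligible. Tsang and Pereira [15] had earlier shown that keeping all positive eigenvalues is suboptimal; see [16] for a recent survey. Approximation schemes are known for objectives on unsquared distances [1, 5]. Their running times are exponential in $r$, and they do not concern spectral bounds. None of these works gives a converse independent of $n$.

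**Contributions.** All the results below concern symmetric, nonnegative matrices with zero diagonal.

1. We find the largest value of $\mathrm{opt}_r$ subject to $\mathrm{low}_r\le\varepsilon$, up to an absolute constant, for all $r$ and $\varepsilon$ (Theorem 1). In the plane it has order $\varepsilon^{1/3}$.
2. We give a deterministic rounding of $D_l$ that attains this bound. Lower + cMDS satisfies no such bound, even on Euclidean inputs (Proposition 2).
3. For fixed $r$ we identify the best exponent on Euclidean inputs and on metrics (Theorem 2). The triangle inequality always improves the exponent. The size of the improvement is given exactly by an extremal problem on nearly collinear triples, for which we prove bounds (Proposition 1).

## 2 Preliminaries and Background

**Notation.** A *dissimilarity matrix* is nonzero, symmetric and nonnegative, with zero diagonal. It is *metric* if the numbers $\sqrt{D_{ij}}$ satisfy the triangle inequality; zero distances are allowed. It is *Euclidean* if it lies in $\mathcal E(k)$ for some $k$.

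We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max(\pm t,0)$, applied entrywise. For $f\in\mathbb R^n$ and $H\in\mathbb R^{n\times n}$, set

$$
\mathbb Ef=\tfrac1n\textstyle\sum_if_i,\qquad \|f\|^2=\mathbb Ef^2,\qquad \|H\|=\|H\|_F/n .
$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless they carry subscripts.

**Centering.** Let $V=I-\mathbf 1\mathbf 1^T/n$. A symmetric $D$ with zero diagonal equals $b\mathbf 1^T+\mathbf 1b^T-2B$, where $B=-VDV/2$ is its *centered Gram matrix* and $b=\operatorname{diag}B$. If $H$ is symmetric and $H\mathbf 1=0$, then expanding the square gives

$$
\|g\mathbf 1^T+\mathbf 1g^T-2H\|_F^2=4\|H\|_F^2+2n|g|^2+2(\mathbf 1^Tg)^2. \tag{1}
$$

This identity underlies the decomposition in [11]; see also [3].

**The relaxation.** The set $\kappa(r)$ consists of the symmetric matrices $A$ of trace zero for which $-VAV/2$ is positive semidefinite of rank at most $r$. Equivalently,

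$$
A_{ij}=|x_i-x_j|^2+w_i+w_j,\qquad x_i\in\mathbb R^r,\qquad \textstyle\sum_iw_i=0 . \tag{2}
$$

To see this, choose $X$ with $X^TX=-VAV/2$. Double centering annihilates $A-\mathrm{EDM}(X)$, so this matrix equals $w\mathbf 1^T+\mathbf 1w^T$ with $w_i=A_{ii}/2$. The converse is immediate.

The entries in (2) are power distances [2], which [7] also uses to represent dissimilarities. A point with $w_i<0$ can be pictured as a ball of radius $\sqrt{-w_i}$.

**The triangle inequality.** For $0\le\sigma\le1$, write

$$
\Psi_{ijl}^\sigma(A)=(1-\sigma)A_{ij}+\sigma A_{jl}-\sigma(1-\sigma)A_{il}.
$$

For $a,b\ge0$ we have $\inf_\sigma\,[a^2/\sigma+b^2/(1-\sigma)]=(a+b)^2$. Hence a dissimilarity matrix $D$ is metric exactly when every $\Psi^\sigma_{ijl}(D)$ is nonnegative. For $A$ as in (2), Stewart's identity gives

$$
\Psi_{ijl}^\sigma(A)=|x_j-(1-\sigma)x_i-\sigma x_l|^2+w_j+(1-\sigma)^2w_i+\sigma^2w_l . \tag{3}
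$$

**Definition 1.** A set is *$\delta$-clear* if each of its points is at distance at least $\delta$ from every other point, and from every segment joining two other points. Let $\nu_r(\delta)$ be the largest size of a $\delta$-clear subset of the unit ball of $\mathbb R^r$, and put

$$
\beta_r=\limsup_{\delta\to0}\frac{\ln\nu_r(\delta)}{\ln(1/\delta)} .
$$

## 3 Theoretical Results

For $r\ge1$ and $0<\varepsilon\le1$, let

$$
s=\min\{r,\ 1+\lfloor\ln(1/\varepsilon)\rfloor\},\qquad \Phi_r(\varepsilon)=\frac{\varepsilon^{2/(s+4)}}{s}.
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $r\ge 1$ and $0<\varepsilon\le1$:*

*(a) Every dissimilarity matrix with $\mathrm{low}_r(D)\le\varepsilon$ has $\mathrm{opt}_r(D)\le C\Phi_r(\varepsilon)$. Algorithm 1 returns an embedding that meets this bound.*

*(b) Some dissimilarity matrix has $\mathrm{low}_r(D)\le\varepsilon$ and $\mathrm{opt}_r(D)\ge c\Phi_r(\varepsilon)$.*

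The worst case therefore has order $\varepsilon^{2/(r+4)}/r$ until $r$ reaches about $\ln(1/\varepsilon)$. Beyond that point it stays at order $1/\ln(e/\varepsilon)$.

Nonnegativity is needed. If $D_{ij}=w_i+w_j$ off the diagonal, with balanced signs $w_i=\pm1$, then $\mathrm{low}_r=O(1/n)$ and $\mathrm{opt}_r\ge1/2$.

Fix $r$. The *exponent* of a class of inputs is the supremum of those $\alpha$ for which $\mathrm{opt}_r\le C_{r,\alpha}\,\mathrm{low}_r^{\,\alpha}$ holds throughout the class, for all $n$.

**Theorem 2.** *For every $r\ge1$ the exponents are as follows. In each class, Algorithm 1 achieves every smaller exponent.*

| Inputs | Exponent |
|---|---|
| Euclidean | $1/2$ |
| metric | $2/(4+\beta_r)$ |
| all dissimilarity matrices | $2/(4+r)$ |

**Proposition 1.** *We have $(r-1)/2\le\beta_r\le r-1$ and $\beta_2>0.52$.*

So the metric exponent lies between $2/(r+3)$ and $4/(r+7)$, and it equals $1/2$ on the line. In the plane it is strictly below $4/9$, the value obtained from points on a circle.

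Motzkin and Schmidt asked whether any $N$ points in the unit square include three in a strip of width $o(1/N)$; see Beck [4]. By Theorem 2, the planar metric exponent exceeds $2/5$ if and only if this holds with width $O(N^{-1-\gamma})$ for some $\gamma>0$. We do not settle that question.

For the upper bounds we fix the following notation. Scale $D$ so that $\|D\|=1$, let $A=D_l$, and assume $\|D-A\|^2\le\varepsilon$. Write $A$ as in (2), where $X$ is the output of cMDS on $A$, padded with zero rows if necessary. Then $X\mathbf 1=0$ and $XX^T/n=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r$. Put

$$
d_i=|x_i|^2+w_i,\qquad u_i^{(k)}=\Big(\sum_{j\le k}X_{ji}^2-d_i\Big)_+,\qquad \mu_k=\mathbb Eu^{(k)} .
$$

Since $A=d\mathbf 1^T+\mathbf 1d^T-2X^TX$, the matrix $A$ asks point $i$ to have squared norm $d_i$. The number $\mu_k$ is the average amount by which the first $k$ coordinates exceed this budget. The trace condition gives

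$$
\mu_1\le\dots\le\mu_r=\mathbb Ew_-=\mathbb Ew_+ .
$$

The proof first bounds $\mu_k$ for each class of inputs. Because $D\ge0$, few pairs of the balls in (2) can overlap deeply, and a packing argument limits their radii.

**Lemma 1.** *Let $1\le k\le r$ and $u=u^{(k)}$. For $0<\delta\le1$ and $T>0$,*

$$
\mathbb E\big[u\cdot 1\{u>\delta^2(T^2+d^2/T^2)\}\big]\le6\,(80/\delta)^{k/2}\sqrt\varepsilon . \tag{4}
$$

*Consequently $\mu_k\le C\varepsilon^{2/(k+4)}$.*

For a metric, (3) shows that the balls must also avoid the segments joining other balls.

**Lemma 2.** *If $D$ is metric and $\beta>\beta_r$, then $\mu_r\le C_{r,\beta}\,\varepsilon^{2/(4+\beta)}\ln(e/\varepsilon)$.*

**Lemma 3.** *If $D$ is Euclidean, then $\mu_r\le2\sqrt{r\varepsilon}$.*

The second step gives each point its prescribed norm. Rescaling vectors after a spectral truncation is familiar from correlation matrices [10]. To get the right dependence on $r$, we change the directions of small variance first, since they affect inner products least.

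Define $0=k_0<k_1<\dots<k_q=r$ by $k_{a-1}=\lfloor k_a/2\rfloor$. *Block $a$* consists of the coordinates $k_{a-1}+1,\dots,k_a$.

**Algorithm 1 (Round).** Give each coordinate of block $q$ a load of zero. For $i=1,\dots,n$:

1. Set $p_i=(d_i)_+$.
2. For $a=1,\dots,q$, multiply block $a$ of $x_i$ by the largest factor in $[0,1]$ that leaves its squared norm at most $p_i$. Subtract that squared norm from $p_i$. Call the resulting point $z_i$.
3. Choose a coordinate of block $q$ with the least load, and add the remaining $p_i$ to its load.
4. Obtain $y_i$ from $z_i$ by replacing the value $t$ of this coordinate by $\pm\sqrt{t^2+p_i}$, keeping its sign (either sign if $t=0$).

Return $Y=(y_1,\dots,y_n)$.

Given $X$ and $w$, this takes $O(nr)$ operations.

**Lemma 4.** *The output satisfies*

$$
\|D-\mathrm{EDM}(Y)\|\le5\varepsilon^{1/4}+14\sum_{a=1}^q\sqrt{\mu_{k_a}/k_a}.
$$

*In particular, $\|D-\mathrm{EDM}(Y)\|^2\le C(\sqrt\varepsilon+\mu_r)$.*

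Lower + cMDS returns $X$ unchanged, and this is not enough.

**Proposition 2.** *For every $r$ there is a sequence of Euclidean inputs with $\mathrm{low}_r(D)\to0$ and $\|D-\mathrm{EDM}(X)\|_F^2/\|D\|_F^2\to\infty$.*

## 4 Examples

One family of examples shows that all three exponents are sharp. A packing of small balls supplies negative weight at little cost in the relaxation. This cancels, in the trace, the positive weight of a few points that need extra dimensions. A heavy simplex ensures that no dimension is free for those points.

**Construction.** Let $k\ge1$ and $M,N\ge2$ be integers, and let $0<\rho\le1$ satisfy $\rho^2NM\ge2k$. Let $\Delta$ be the vertex set of a regular simplex in $\mathbb R^k$ with center $0$ and circumradius $\rho$. Let $W$ be a set of $N$ further points in the unit ball. Assume that the points of $\Delta\cup W$ are at mutual distances at least $2/\sqrt M$.

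The indices of our matrix are grouped into *sites* of three kinds.

| Kind | Number of sites | Position $x_i$ | Indices per site | Weight $w_i$ |
|---|---|---|---|---|
| frame | $k+1$ | the points of $\Delta$ | $F=\lceil NM/(k+1)\rceil$ | $0$ |
| packing | $N$ | the points of $W$ | $M$ | $-1/M$ |
| hub | $N$ | the origin | $1$ | $1$ |

Define $A$ by (2). Put $D_{ij}=0$ if $i$ and $j$ belong to the same site, and $D_{ij}=A_{ij}$ otherwise. Let $D^\circ$ be the submatrix on the frame and hub indices. It does not depend on $W$.

**Lemma 5.** *The matrix $D$ is a dissimilarity matrix with the following properties.*

1. *$\mathrm{low}_r(D)\le4/(\rho^4NM^2)$ for every $r\ge k$.*
2. *$\mathrm{opt}_k(D)$ and $\mathrm{opt}_k(D^\circ)$ are at least $c\rho^2/(kM)$.*
3. *If $N\ge2(k+1)$, then $\mathrm{opt}_r(D)\ge c/(kM^2)$ for every $r$.*
4. *If $\Delta\cup W$ is $(2/\sqrt M)$-clear, then $D$ is metric.*
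5. *$D^\circ$ is Euclidean, and $\mathrm{low}_k(D^\circ)\le8/(\rho^4M^2)$.*

**Results.** Fix $k=r$ and write $\delta=2/\sqrt M$. If $W$ has about $\delta^{-\beta}$ points, then the lower bound is $O(\delta^{4+\beta})$ and the true error is $\Omega(\delta^2)$. An ordinary packing gives $\beta=r$, and clear sets give $\beta$ arbitrarily close to $\beta_r$. Deleting the packing corresponds to $\beta=0$. These are the three rows of Theorem 2.

## A Proofs

### A.1 The upper bounds

We use the notation of Section 3 and put $\tau=\sum_j\lambda_j=\mathbb Ed$. The set $\kappa(r)$ is closed under positive scaling, so $\langle A,D-A\rangle=0$ and $\|A\|\le1$. By (1), $2\|d\|^2+2\tau^2\le1$. Using also that $D$ is nonnegative with zero diagonal, we obtain

$$
\|d\|\le1,\qquad \tau\le\tfrac12,\qquad \mu_k\le\tau+\|d\|\le2,\qquad \|A_-\|^2\le\varepsilon,\qquad 4\textstyle\sum_iw_i^2\le\varepsilon n^2 . \tag{5}
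$$

**Proof of Lemma 1.** Let $h_i$ consist of the first $k$ coordinates of $x_i$, and put $K_{ij}=\langle h_i,h_j\rangle-(d_i+d_j)/2$. The matrix $-A/2-K$ is the Gram matrix of the remaining coordinates. Hence every $f\ge0$ supported on a set $S$ satisfies

$$
f^TKf\le-\tfrac12f^TAf\le\tfrac12|f|^2\,\|(A_-)_{S\times S}\|_F . \tag{6}
$$

To treat all scales at once, we use the classical representation of spheres by Lorentz vectors [9]. Put

$$
\xi_i=\Big(h_i,\ \frac{d_i/T-T}2\Big)\in\mathbb R^{k+1},\qquad \zeta_i=\frac{d_i/T+T}2 .
$$

Then $K_{ij}=\langle\xi_i,\xi_j\rangle-\zeta_i\zeta_j$.

Call $i$ *bad* if $u_i>\delta^2(T^2+d_i^2/T^2)$. A bad index has $u_i=|\xi_i|^2-\zeta_i^2>2\delta^2\zeta_i^2$. Therefore $\theta_i:=\sqrt{u_i}/|\xi_i|$ lies in $(\delta/2,1]$. Sort the bad indices into classes $2^{-a}<\theta_i\le2^{1-a}$, where $a\ge1$ and $2^a<4/\delta$.

For $0<\eta\le1$, the unit sphere of $\mathbb R^{k+1}$ can be partitioned into at most $(20/\eta)^k$ sets of diameter at most $\eta$. Indeed, take a maximal $\eta/2$-separated subset. The balls of radius $\eta/4$ around its points have disjoint interiors and lie in the shell with radii $1\pm\eta/4$. Comparing volumes bounds their number by $2(k+1)(5/\eta)^k\le(20/\eta)^k$.

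Split class $a$ according to the cell containing $\xi_i/|\xi_i|$, using $\eta=2^{-a}$. This produces at most $2(80/\delta)^k$ groups in total. If $i$ and $j$ lie in the same group $S$, then

$$
K_{ij}\ge|\xi_i||\xi_j|\big[(1-\tfrac12 4^{-a})-(1-4^{-a})\big]\ge\tfrac18\sqrt{u_iu_j}.
$$

Taking $f=\sqrt u\,1_S$ in (6) gives $\sum_{i\in S}u_i\le4\|(A_-)_{S\times S}\|_F$. The groups are disjoint, so summing over them and applying Cauchy–Schwarz proves (4).

Finally, take $T=1$ and $\delta=80\varepsilon^{1/(k+4)}$. If $\delta\le1$, then (4) and (5) give $\mu_k\le2\delta^2+6\varepsilon^{2/(k+4)}$. Otherwise $\mu_k\le2\le2\delta^2$. ∎

**Proof of Lemma 2.** Put $u=u^{(r)}=w_-$ and $\eta=\varepsilon^{2/(4+\beta)}$. For $t>0$ let

$$
S_t=\{i:\ u_i\ge t,\ |x_i|^2\le t/\eta\}.
$$

Join two distinct indices of $S_t$ by an edge when $|A_{ij}-D_{ij}|>t/2$.

Consider an independent set of this graph. Any two of its members satisfy $0\le D_{ij}\le|x_i-x_j|^2-\frac32t$. By (3), any three satisfy, for every $\sigma$,

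$$
0\le\Psi^\sigma_{ijl}(D)\le|x_j-(1-\sigma)x_i-\sigma x_l|^2-\tfrac32t+\tfrac54\cdot\tfrac t2 .
$$

So the corresponding points are distinct and form a $(\sqrt t/2)$-clear set in a ball of radius $\sqrt{t/\eta}$. The independence number is thus at most $\nu:=\nu_r(\sqrt\eta/2)\le C_{r,\beta}\,\eta^{-\beta/2}$.

By Turán's theorem [8], a graph with $v$ vertices, $e$ edges and independence number at most $\nu$ has $2e+v\ge v^2/\nu$. Each $i\in S_t$ also has $|A_{ii}-D_{ii}|\ge2t$. Hence $\varepsilon n^2\ge(t/2)^2|S_t|^2/\nu$, that is,

$$
|S_t|/n\le2\sqrt{\varepsilon\nu}/t\le C_{r,\beta}\,\eta/t .
$$

Integrate over $\eta\le t\le1/\eta$. The values of $t$ in this range with $i\in S_t$ have measure at least $\min(u_i,1/\eta)-\eta-\eta|x_i|^2$. Therefore

$$
\mathbb E\min(u,1/\eta)\le2\eta+C_{r,\beta}\,\eta\ln(1/\eta).
$$

For the remainder, apply (4) with $k=r$, $\delta=1$ and $T^2=1/\eta$. This gives $\mathbb E(u-1/\eta)_+\le\eta\|d\|^2+C_r\sqrt\varepsilon\le C_r\eta$. Adding the two bounds proves the lemma. ∎

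**Proof of Lemma 3.** Let $B\succeq0$ be the centered Gram matrix of $D$, let $b=\operatorname{diag}B$, and let $H=X^TX-B$. By (1), $4\|H\|^2+2\|d-b\|^2\le\varepsilon$.

The sum $\sum_i(H_{ii})_+$ is at most the sum of the positive eigenvalues of $H$. There are at most $r$ of these, so the sum is at most $\sqrt r\,\|H\|_F$. Since $(w_i)_-\le(H_{ii})_++|b_i-d_i|$, we get $\mu_r\le\sqrt{r\varepsilon}/2+\sqrt{\varepsilon/2}$. ∎

**Proof of Lemma 4.** The algorithm ensures $|y_i|^2=(d_i)_+$, so

$$
\mathrm{EDM}(Y)-A=d_-\mathbf 1^T+\mathbf 1d_-^T-2(Y^TY-X^TX). \tag{7}
$$

*Negative budgets.* For $f=d_-$ we have

$$
-n\sqrt\varepsilon\,|f|^2\le f^TAf\le-2(\mathbf 1^Tf)|f|^2,
$$

so $\mathbb Ed_-\le\sqrt\varepsilon/2$. Row $i$ of $A$ has mean $d_i+\tau$, so $\|(d+\tau)_-\|\le\|A_-\|\le\sqrt\varepsilon$. Since $d_-\le\tau+(d+\tau)_-$, it follows that

$$
\|d_-\|^2\le\tau\,\mathbb Ed_-+\|d_-\|\sqrt\varepsilon\le2\sqrt\varepsilon . \tag{8}
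$$

*Shrinking.* Let $Z=(z_1,\dots,z_n)$, and let $X_a$ and $Z_a$ consist of the rows in block $a$. Then

$$
\|X_a\|_{\rm op}^2=n\lambda_{k_{a-1}+1}\le\frac{n\tau}{k_{a-1}+1}\le\frac n{k_a}.
$$

The matrix $Z_a$ is $X_a$ times a diagonal contraction, so it obeys the same bound.

Step 2 removes a total squared norm of at most $u_i^{(k_a)}$ from the first $a$ blocks of $x_i$. Since $(1-\gamma)^2\le1-\gamma^2$ for $\gamma\in[0,1]$, we get $\|X_a-Z_a\|_F^2\le n\mu_{k_a}$. Hence

$$
\|X^TX-Z^TZ\|\le\frac2n\sum_a\|X_a\|_{\rm op}\|X_a-Z_a\|_F\le2\sum_a\sqrt{\mu_{k_a}/k_a}. \tag{9}
$$

*Padding.* After step 2 we have $p_i=(w_i)_+$, so $\sum_ip_i=n\mu_r$. Let $P$ be block $q$ of $Y-Z$; the other blocks vanish. Column $i$ of $P$ has at most one nonzero entry, whose square is at most $p_i$. Thus $\|P\|_F^2\le n\mu_r$, and $PP^T$ is diagonal with entries bounded by the final loads.

Block $q$ has at least $r/2$ coordinates, so the least load never exceeds $2n\mu_r/r$. Point $i$ therefore raises the sum of squared loads by at most $p_i^2+4p_in\mu_r/r$. By (5),

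$$
\|P^TP\|^2\le\varepsilon/4+4\mu_r^2/r\le\varepsilon/4+8\mu_r/r .
$$

Since $Y^TY-Z^TZ=Z_q^TP+P^TZ_q+P^TP$ and $\|Z_q^TP\|\le\sqrt{\mu_r/r}$, we obtain

$$
\|Y^TY-Z^TZ\|\le5\sqrt{\mu_r/r}+\sqrt\varepsilon/2 . \tag{10}
$$

Combining (7)–(10) with $\|D-A\|\le\sqrt\varepsilon$ proves the first claim. The second follows from $\mu_{k_a}\le\mu_r$ and $k_a\ge2^{a-1}$. ∎

**Proof of Theorem 1(a).** If $s\ge2$, then $\ln(1/\varepsilon)\ge s-1\ge(s+4)/6$. Hence, for $1\le k\le s$,

$$
\frac{\varepsilon^{1/(k+4)}}{\varepsilon^{1/(s+4)}}\le\exp\Big(-\frac{s-k}{6(k+4)}\Big)\le\exp\Big(-\frac{s/k-1}{30}\Big)\le\frac{30k}s .
$$

The resulting bound also holds when $s=1$. Taking $k=1$ gives $\varepsilon^{1/4}\le\varepsilon^{1/5}\le30\sqrt{\Phi_r(\varepsilon)}$.

Now apply Lemmas 1 and 4, recalling that $k_a\ge2k_{a-1}$. The terms with $k_a\le s$ contribute at most

$$
C\varepsilon^{1/(s+4)}\sum_{k_a\le s}\frac{\sqrt{k_a}}s\le C\sqrt{\Phi_r(\varepsilon)} .
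$$

The terms with $k_a>s$ contribute at most $C/\sqrt s$. They occur only when $s<r$. In that case $s>\ln(1/\varepsilon)$, so $\Phi_r(\varepsilon)\ge e^{-2}/s$. ∎

### A.2 The examples

**Proof of Lemma 5.** Separation gives $D_{ij}\ge0$ between frame and packing sites. An off-diagonal entry involving a hub is at least $1-1/M$. So $D$ is a dissimilarity matrix.

All entries are at most $4$, and $n\le4NM$. At least $(NM)^2/2$ ordered pairs lie in different frame sites, and their entries are at least $2\rho^2$. Thus

$$
2\rho^4N^2M^2\le\|D^\circ\|_F^2\le\|D\|_F^2\le256N^2M^2 . \tag{11}
$$

*Part 1.* The weights sum to zero, so $A\in\kappa(k)\subseteq\kappa(r)$. Each packing site and each hub contributes $4$ to $\|A-D\|_F^2$, and nothing else contributes. So $\|A-D\|_F^2=8N$, and (11) applies.

*Part 2.* By (11), it suffices to show that every embedding in $\mathbb R^k$ has squared error at least $\rho^2N^2M/(8k)$ on $D^\circ$. This submatrix has order $n'\ge NM\ge4$. It is realized by the frame points together with $N$ orthonormal vectors orthogonal to them.

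The Gram matrix of the frame, extended by zeros, is $\lambda\Pi$. Here $\Pi$ is an orthogonal projection of rank $k$ with $\Pi\mathbf 1=0$, and

$$
\lambda=(k+1)F\rho^2/k\ge\rho^2NM/k\ge2 .
$$

Let $\Pi'$ be the coordinate projection onto the hubs, so that $\Pi\Pi'=0$. The centered Gram matrix of $D^\circ$ is $B=\lambda\Pi+V\Pi'V$. At each hub, $B_{ii}\ge(1-1/n')^2\ge1/2$.

Let $G$ be the centered Gram matrix of the embedded points. Let $\gamma_1,\dots,\gamma_k$ be its largest eigenvalues; all others vanish. Put $t=\operatorname{Tr}(\Pi'G)$. Since $\operatorname{Tr}(\Pi G)\le\operatorname{Tr}G-t$,

$$
\|G-B\|_F^2\ge\|G-\lambda\Pi\|_F^2-2t\ge\sum_{j=1}^k(\gamma_j-\lambda)^2+2\lambda t-2t\ge\lambda t .
$$

Apply (1) with $H=G-B$ and $g=\operatorname{diag}H$. If $t\ge N/4$, its first term is at least $\lambda N\ge\rho^2N^2M/k$. If $t<N/4$, Cauchy–Schwarz on the hubs shows that its second term is at least $2n'(N/4)^2/N\ge N^2M/8$.

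*Part 3.* Restrict to the packing indices. Let $G_0$ be the centered Gram matrix of their positions, and let $Q$ be the orthogonal projection onto its range, which has dimension at most $k$. Let $R$ be the orthogonal projection onto the mean-zero vectors that are constant on sites. Then $R$ has rank $N-1$, and the centered Gram matrix of this submatrix of $D$ is $G_0-R$.

Let $G\succeq0$ be the centered Gram matrix of any embedding of these indices, and put $H=G-G_0+R$. Then

$$
N-1-k\le\operatorname{Tr}((I-Q)H)\le|\operatorname{Tr}H|+\sqrt k\,\|H\|_F .
$$

By (1) and Cauchy–Schwarz, the squared error is at least

$$
4\|H\|_F^2+4(\operatorname{Tr}H)^2\ge\frac{4(N-1-k)^2}{k+1}\ge\frac{N^2}{k+1}.
$$

Now use (11).

*Part 4.* The entries of $D$ depend only on the sites and vanish within a site. So it suffices to check that (3) is nonnegative when $i,j,l$ lie in three different sites.

- If none is a hub, (3) is at least $4/M-2/M$.
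- If $j$ is a hub, it is at least $1-1/M$.
- If only $i$ and $l$ are hubs, it is at least $1/2-1/M$.
- If only $l$ is a hub, we use $|x_i|\le1$ to bound it below by
$$|x_j-x_i+\sigma x_i|^2+|\sigma x_i|^2-2/M\ge\tfrac12|x_j-x_i|^2-2/M\ge0 .$$
The case where only $i$ is a hub is symmetric.

*Part 5.* A Euclidean realization was given in Part 2. Restrict $A$ to the frame and hubs, and subtract $N/n'$ from every weight. The result lies in $\kappa(k)$, at Frobenius distance at most $2\sqrt N+2N\le4N$ from $D^\circ$. Now use (11). ∎

**Proof of Theorem 1(b).** Take $k=s$, $\rho=1$, $M=\lceil144\,\varepsilon^{-2/(k+4)}\rceil$ and $\delta=2/\sqrt M$. Extend $\Delta$ to a maximal $\delta$-separated subset $\Delta\cup W$ of the unit ball. By volume,

$$
N+k+1\ge\delta^{-k}\ge6^k\varepsilon^{-k/(k+4)} .
$$

Since $6^k\ge3(k+1)$, we get $N\ge2(k+1)$ and $N\ge\varepsilon^{-k/(k+4)}$. Part 1 of Lemma 5 then gives $\mathrm{low}_r(D)\le\varepsilon$.

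If $s=r$, Part 2 gives $\mathrm{opt}_r(D)\ge c\Phi_r(\varepsilon)$. If $s<r$, then $M\le145e^2$, and Part 3 gives $\mathrm{opt}_r(D)\ge c/s\ge c\Phi_r(\varepsilon)$. ∎

**Proof of Theorem 2.** The last row follows from Theorem 1, because $s=r$ for small $\varepsilon$. For the first two rows, Lemmas 2–4 show that Algorithm 1 achieves every smaller exponent. It remains to exclude larger ones.

For Euclidean inputs, take $D^\circ$ with $k=r$, $\rho=1$, $N=2$ and $M\to\infty$. Then $\mathrm{low}_r\le8/M^2$ and $\mathrm{opt}_r\ge c/(rM)$. This also settles metrics when $r=1$, since $\nu_1(\delta)\le2$ gives $\beta_1=0$.

Let $r\ge2$. By Proposition 1 we have $\beta_r>0$; fix $0<\beta<\beta_r$. For arbitrarily small $\delta$, the unit ball contains a $\delta$-clear set $U$ with $|U|\ge\delta^{-\beta}$. After a small perturbation inside the ball, $U$ is $(\delta/2)$-clear and affinely spans $\mathbb R^r$.

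Choose a simplex of largest volume with vertices in $U$. The barycentric coordinates of every point of $U$ then have absolute value at most $1$. Let $\phi$ be an affine map taking the vertices of this simplex to $\Delta$, with $\rho=1/(r+1)$. It follows that $\phi(U)$ lies in the unit ball.

The map $\phi^{-1}$ sends the inscribed ball of the regular simplex, which has radius $\rho/r$, into the unit ball. So $\phi^{-1}$ is $r(r+1)$-Lipschitz, and $\phi(U)$ is $\delta'$-clear for $\delta'=\delta/(2r(r+1))$.

Apply Lemma 5 with $k=r$, $W=\phi(U)\setminus\Delta$ and $M=\lceil4/\delta'^2\rceil$. For small $\delta$ this gives a metric with $\mathrm{low}_r\le C_r\delta^{4+\beta}$ and $\mathrm{opt}_r\ge c_r\delta^2$. Hence the exponent is at most $2/(4+\beta)$. Let $\beta$ increase to $\beta_r$. ∎

**Proof of Proposition 1.** Cover the unit ball by $C_r\delta^{1-r}$ parallel tubes whose cross-sections have diameter less than $\delta$. Of any three points in one tube, the middle one along the axis is at distance less than $\delta$ from the segment joining the other two. A $\delta$-clear set therefore has at most two points in each tube, and $\beta_r\le r-1$.

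The unit sphere contains $c_r\theta^{1-r}$ points at mutual distances at least $\theta$. Any two have inner product at most $1-\theta^2/2$. So each is at distance at least $\theta^2/2$ from the convex hull of the rest, and $\beta_r\ge(r-1)/2$.

In the plane we use a different direction at each scale, an idea that goes back to Szekeres [12]. Let $\gamma=0.265$ and $m\ge2$, and put

$$
\pi_b=\sum_{l=0}^{m-1}b_l\,\gamma^l\,(1,l),\qquad b\in\{0,1\}^m .
$$

These points lie in the disk of radius $2$. Take three distinct strings, and let $a$ be the first position where they do not all agree. Name them so that $b_a=b'_a\ne b''_a$. Let $a+j$, with $j\ge1$, be the first position where $b$ and $b'$ differ. By bilinearity,

$$
\det(\pi_{b''}-\pi_b,\ \pi_{b'}-\pi_b)=\gamma^{2a}\sum_{0\le l<l'<m-a}e_{ll'}\,(l'-l)\,\gamma^{l+l'} .
$$

Here $e_{ll'}$ is the minor of the pair $(b''-b,\ b'-b)$ at positions $a+l$ and $a+l'$. It is twice the signed area of a triangle with vertices in $\{0,1\}^2$, so $|e_{ll'}|\le1$. Moreover $e_{ll'}=0$ for $l'<j$, and $|e_{0j}|=1$. Summing geometric series,

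$$
\sum_{l'\ge j}\ \sum_{0\le l<l'}(l'-l)\gamma^{l+l'}=\frac{\gamma^j}{(1-\gamma)^2}\Big(j+\frac{\gamma^{j+1}}{1-\gamma^2}\Big)\le\frac{j\gamma^j}{(1-\gamma)^2(1-\gamma^2)}\le\frac{j\gamma^j}{0.502}.
$$

The term $(0,j)$ has size $j\gamma^j$, so it outweighs all the others together. The determinant therefore has absolute value at least $c\gamma^{2a+j}$.

Each side of the triangle has length at most $Cm\gamma^a$, so each altitude is at least $c\gamma^m/m$. After scaling by $1/2$, the $2^m$ points form a $(c\gamma^m/m)$-clear subset of the unit disk. Thus $\beta_2\ge\ln2/\ln(1/\gamma)>0.52$. ∎

**Proof of Proposition 2.** For large $m$, take $n=m^2$ points in $\mathbb R^m$. They are $\pm\sqrt2\,e_j$ for $j\le r$, the points $\pm e_j$ for $r<j\le m$, and $n-2m$ copies of the origin. Then $\|D\|_F^2=\Theta(m^3)$. The nonzero eigenvalues of the centered Gram matrix $B$ are $4$, with multiplicity $r$, and $2$, with multiplicity $m-r$.

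Minimizing (1) over the weights in (2) shows that $G=X^TX$ minimizes

$$
4\|G-B\|_F^2+4\big(\operatorname{Tr}(G-B)\big)^2
$$

among centered positive semidefinite matrices of rank at most $r$. The minimum is $\|D-D_l\|_F^2$. Testing $G=0$ shows that it is $O(m^2)$, so $\mathrm{low}_r(D)=O(1/m)$.

We have $\operatorname{Tr}(GB)\le4\operatorname{Tr}G$, with equality exactly when the range of $G$ lies in the top eigenspace of $B$. So the minimizer is supported on that eigenspace. Minimizing the remaining quadratic shows that all $r$ of its nonzero eigenvalues equal $4+2(m-r)/(r+1)$.

Lower + cMDS therefore keeps the copies of the origin at $0$, and it increases the squared norm of each of the first $2r$ points by $(m-r)/(r+1)$. Its squared error is at least

$$
4r(n-2m)\Big(\frac{m-r}{r+1}\Big)^2\ge c_rm^4 ,
$$

so its relative error is at least $c_rm$. ∎
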